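\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumerate,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{datainput}{Data Input}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\Reg}{\mathit{Regret}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Quantum Speedup \\ for Sparse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Truncated gradient descent learns sparse linear predictors from a stream of examples. Lim, Qiu, Rebentrost, and Wang (2024) gave a quantum version for logistic regression, the Support Vector Machine (SVM), and least squares, with regret $O(1/\sqrt T)$ and $O(T^{5/2}\sqrt d\log(T/\delta))$ queries, for $T$ rounds, dimension $d$ and failure probability $\delta$. We give a short proof of this result. When the truncation parameters are positive constants, only a bounded number of coordinates can enter the support in each round. Grover search finds them, and so the classical algorithm can be run exactly, without any estimation, using $O(T^{3/2}\sqrt d)$ queries. Adding quantum mean estimation gives the original bound uniformly in the truncation parameters. One telescoping inequality gives the regret for all three losses, and it corrects the constant stated for least squares.
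\end{abstract}

\tableofcontents

\section{Introduction}

Logistic regression, the SVM and least squares all predict the label $y$ of an example $x\in\mathbb R^d$ from an inner product $z=w\cdot x$. They differ in the loss charged for the prediction, which is respectively
\[
h(z,y)=\ln(1+e^{-yz}),\qquad h(z,y)=\max\{0,1-yz\},\qquad h(z,y)=(z-y)^2 .
\]
Labels are $\pm1$ in the first two problems and real in the third.

\paragraph{The online learning framework.}
In round $t=1,\dots,T$, a learner holding weights $w^{(t)}$ is shown $x^{(t)}$. It commits to a prediction, learns $y^{(t)}$, and revises its weights. Its regret is its average loss minus that of a fixed vector $u$. The truncated gradient method of Langford, Li and Zhang~\cite{LLZ09} keeps the weights sparse by pulling every weight below a \emph{threshold} $\theta$ towards zero, at a rate called the \emph{gravity}. It has regret $O(1/\sqrt T)$ and takes time $O(Td)$. Lim, Qiu, Rebentrost and Wang~\cite[Theorems 5.1--5.3]{LQRW24} obtain the same order of regret with $O(T^{5/2}\sqrt d\log(T/\delta))$ quantum queries. We work under their hypotheses.

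\begin{assumption}[\cite{LQRW24}]\label{ass}
There are constants $C,D>0$ such that $\norm{x^{(t)}}_2\le C$ for all $t$ and, for least squares only, $|y^{(t)}-w^{(t)}\cdot x^{(t)}|\le D$ for all $t$. For the other two losses we set $D=1$.
\end{assumption}

\paragraph{Main contribution.}
We prove the three theorems of~\cite{LQRW24} together, as Theorem~\ref{thm:main}, without citing any lemma of~\cite{LQRW24} or~\cite{LLZ09}. The setting of~\cite{LQRW24} has one positive threshold and one positive gravity for all rounds. If these two numbers are constants, our only quantum tool is Grover search, and the result improves: the algorithm is exact and saves a factor $T\log(T/\delta)$. Since the bound of~\cite{LQRW24} displays no dependence on these numbers, we also prove it uniformly over all thresholds and all gravity sequences. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
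\caption{Summary of results. Each row has regret $O(1/\sqrt T)$ for all three losses.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Queries} & \textbf{Failure probability}\\
\midrule
Classical~\cite{LLZ09} & $O(Td)$ & $0$\\
Quantum~\cite{LQRW24} & $O(T^{5/2}\sqrt d\log(T/\delta))$ & $\delta$\\
Algorithm~\ref{alg:exact} (constant parameters) & $O(T^{3/2}\sqrt d)$ & $0$\\
Algorithm~\ref{alg:general} (all parameters) & $O(T^{5/2}\sqrt d\log(T/\delta))$ & $\delta$\\
\bottomrule
\end{tabular}
\end{table}

There are two differences from~\cite{LQRW24}. First, the least-squares statement there omits a factor that appears in its proof, and its constant is false as printed. We prove the inequality with that factor, which still gives regret $O(1/\sqrt T)$ (Remark~\ref{rem:ls}). Second, the regret contains estimates of certain $\ell_1$-penalties that the learner itself never uses. Algorithm~\ref{alg:general} reports these after the last round. Its predictions and weights are available online, as is everything in Algorithm~\ref{alg:exact}.

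\paragraph{Techniques.}
A vector of norm at most $C$ has at most $C^2/\tau^2$ entries of magnitude above $\tau$, and Grover search lists these \emph{heavy} entries. With constant parameters and a small constant $\tau$, a light entry cannot activate a zero weight, because truncation undoes the gradient step at once. The weight vector is therefore a short classical list. For arbitrary parameters the light entries matter, but their contribution to the prediction is a sum whose terms have bounded $\ell_2$-norm, and such a sum is cheap to estimate.

For the regret, we apply convexity at the prediction that was actually made. An error $\epsilon$ in the prediction then costs $\epsilon$ times the slope of the loss, for any convex loss.

\paragraph{Applications.}
Regret $\rho$ against a comparator of bounded norm needs $T=O(1/\rho^2)$ rounds. Algorithm~\ref{alg:general} then takes time $\tilde O(\sqrt d/\rho^5)$, as in~\cite{LQRW24}. With constant parameters, Algorithm~\ref{alg:exact} takes time $\tilde O(\sqrt d/\rho^3)$.

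\section{Related Work}

On the classical side, our regret lemma is the potential argument of Zinkevich~\cite{Zin03}, with the treatment of truncation from~\cite{LLZ09} and one extra error term. The idea that thresholding confines iterates to a small support is familiar in optimization; see Garrigos, Rosasco and Villa~\cite{GRV17}.

The only earlier proof of the quantum result that we know is that of~\cite{LQRW24}. It builds norm estimation, state preparation and inner product estimation from maximum finding, amplitude amplification and unbiased amplitude estimation. It then applies the regret theorem of~\cite{LLZ09} to each loss in turn. That theorem concerns exact gradients, whereas the quantum iterates use gradients at estimated predictions. Also, the cost of each estimate depends on norms that the final count does not track. The argument below covers both points.

Several of our quantum ingredients are known. Recomputing a weight from the history is used in~\cite{LQRW24} and, earlier, by Li, Chakrabarti and Wu~\cite{LCW19}. Chen and de Wolf~\cite{CdW21} and Doriguello et al.~\cite{DLP25} use quantum minimum finding to select the coordinate that enters a sparse iterate for offline Lasso; these are the closest precedents for Algorithm~\ref{alg:exact}. Listing the large terms of a sum and estimating the rest appears in van Apeldoorn, Gribling and Nieuwboer~\cite{AGN24}. Estimating many means at once with Jordan's algorithm~\cite{Jor05} is the method of Cornelissen, Hamoudi and Jerbi~\cite{CHJ22}. Our Lemma~\ref{lem:sums} is a special case of a theorem of Tang~\cite[Theorem I.2]{Tan25}, and we include a short proof.

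\section{Preliminaries}

\paragraph{Notations.}
We write $[d]=\{1,\dots,d\}$, $I(\cdot)$ for an indicator, $\supp w$ for the set of nonzero coordinates of $w$, and $\norm{\cdot}_F$ for the Frobenius norm. We take $T\ge2$, and pad the examples with zeros so that $d$ is a power of two. Unless stated otherwise, $O(\cdot)$ hides constants depending only on $C$ and $D$, and $\tilde O(\cdot)$ also hides polylogarithmic factors.

\paragraph{Quantum computational model.}
The model is that of~\cite{LQRW24}. An oracle for a vector $z$ maps $\ket j\ket0$ to $\ket j\ket{z_j}$, and may be controlled or inverted. Time counts queries and gates. An arithmetic operation or comparison has unit cost, and rounding is ignored.

\paragraph{Truncated gradient descent.}
Fix $\theta>0$ and gravities $g^{(1)},\dots,g^{(T)}\in[0,g_{\max}]$, and put
\begin{equation}\label{eq:par}
\eta=\frac1{C^2\sqrt T},\qquad \epsilon=\frac{\min\{1,C^3,D\}}{4\sqrt T},\qquad G=3D .
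\end{equation}
Let $\tilde y^{(t)}$ be the prediction in round $t$. Let $s^{(t)}$ be the following subgradient of the convex function $h_t=h(\cdot,y^{(t)})$ at $\tilde y^{(t)}$, for the three losses respectively:
\[
\frac{-y^{(t)}}{1+e^{y^{(t)}\tilde y^{(t)}}},\qquad -y^{(t)}I\big(y^{(t)}\tilde y^{(t)}<1\big),\qquad 2\big(\tilde y^{(t)}-y^{(t)}\big).
\]
The weights start at $w^{(1)}=0$. With $v=w^{(t)}-\eta s^{(t)}x^{(t)}$, they are updated by
\begin{equation}\label{eq:update}
w^{(t+1)}_j=
\begin{cases}
\operatorname{sign}(v_j)\max\{|v_j|-\eta g^{(t)},0\}, & |v_j|\le\theta,\\
v_j, & |v_j|>\theta .
\end{cases}
\end{equation}
The penalty of a vector $u$ in round $t$ is $P_t(u)=\sum_j|u_j|\,I(|w^{(t+1)}_j|\le\theta)$, and $\tilde q^{(t+1)}$ denotes the algorithm's estimate of $P_t(w^{(t+1)})$. The quantity bounded in~\cite{LQRW24} is\footnote{Where the statements and proofs of~\cite{LQRW24} disagree, we follow the proofs. They use $\eta=1/(C^2\sqrt T)$ for the SVM too, use $\tilde q^{(t+1)}$ in round $t$, and analyze the ordinary logistic gradient step, without the factor $2$ in Lemma~4.5(i) there.}
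\begin{equation}\label{eq:regret}
\Reg(u)=\frac1T\sum_{t=1}^T\Big[h_t(\tilde y^{(t)})+g^{(t)}\tilde q^{(t+1)}-h_t(u\cdot x^{(t)})-g^{(t)}P_t(u)\Big].
\end{equation}
We call a run \emph{accurate} if, for every $t$,
\[
|\tilde y^{(t)}-w^{(t)}\cdot x^{(t)}|\le\epsilon\qquad\text{and}\qquad|\tilde q^{(t+1)}-P_t(w^{(t+1)})|\le\epsilon .
\]
Since $\epsilon\le\min\{1,C^2\}/(4\sqrt T)$, this meets all the tolerances in~\cite{LQRW24}. An accurate prediction has $|s^{(t)}|\le G$: the slope is at most $1$ in magnitude for the first two losses, and at most $2(D+\epsilon)$ for the third.

\section{Quantum Algorithm}\label{sec:alg}

\subsection{Quantum input and output model}

\begin{datainput}[\cite{LQRW24}]
In round $t$ the algorithm may query oracles for $x^{(1)},\dots,x^{(t)}$.
\end{datainput}

Both of our algorithms store the slopes $s^{(t)}$. Given these, the recursion~\eqref{eq:update} acts on each coordinate separately. Running it reversibly therefore computes $w^{(1)}_j,\dots,w^{(t)}_j$ from $j$, in superposition, with $O(t)$ queries and operations. We call this a \emph{replay}. It gives the coherent access to the weights that is the output of~\cite{LQRW24}.\footnote{The algorithm of~\cite{LQRW24} also prepares a state encoding each weight vector, which no later step uses. If these states are wanted, the standard method~\cite{DH96,Gro00} prepares each from $O(\sqrt d\log(T/\delta))$ replays. The total of $O(T^2\sqrt d\log(T/\delta))$ queries is within the bound of~\cite{LQRW24}.}

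\subsection{Quantum subroutines}

Algorithm~\ref{alg:exact} needs only the following form of Grover search~\cite{Gro96}.

\begin{fact}[Search {\cite[Lemma 2]{dGdW02}, \cite[Lemma 3.2]{AGN24}}]\label{fact:search}
Given $k\ge1$ and a membership oracle for a set $H\subseteq[d]$ with $|H|\le k$, one can list $H$ with certainty using $O(\sqrt{dk})$ queries and $\tilde O(k\sqrt{dk})$ gates.
\end{fact}

Algorithm~\ref{alg:general} uses two more standard facts. The first is mean estimation applied to the random variable $dz_j$ with $j$ uniform, whose standard deviation is at most $\sqrt d\,\norm z_2$.

\begin{fact}[Mean estimation {\cite[Theorem 1.1 and Remark 1.2]{KO23}}]\label{fact:mean}
Given $n\ge1$, $\beta\in(0,1/2]$ and an oracle for $z\in\mathbb R^d$, one can estimate $\sum_jz_j$ within $\norm z_2/n$, except with probability $\beta$, using $O(n\sqrt d\log(1/\beta))$ calls and $\tilde O(1)$ gates per call.
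\end{fact}

\begin{fact}[Phase estimation {\cite[Theorem 11]{BHMT02}}]\label{fact:phase}
Let $\mu\in\mathbb R$. Apply the inverse Fourier transform to $N^{-1/2}\sum_{k=0}^{N-1}e^{2\pi ik\mu/N}\ket k$ and measure. With probability at least $5/6$, the outcome is within $4$ of $\mu$ modulo $N$.
\end{fact}

Together they estimate many sums at once. The proof is in Appendix~\ref{app:sums}.

\begin{lemma}[Many sums]\label{lem:sums}
Let $Z\in\mathbb R^{m\times d}$ satisfy $\norm Z_F\le R$ for a known $R>0$, and suppose that an oracle returns column $j$ of $Z$ on input $j$. For $\epsilon>0$ and $\beta\in(0,1/2]$, one can estimate all row sums of $Z$ within $\epsilon$, except with probability $\beta$, using $O(\lceil R/\epsilon\rceil\sqrt d\log(m/\beta))$ calls and $\tilde O(m)$ gates per call.
\end{lemma}

\subsection{Quantum algorithms for sparse online learning}

Each round begins by listing the heavy set $H_t(\tau)=\{j:|x^{(t)}_j|>\tau\}$, which has at most $C^2/\tau^2$ elements. The first algorithm keeps the nonzero weights in a classical list. Put
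\[
\gamma=\min\{1,\ \theta/\eta,\ g^{(1)},\dots,g^{(T)}\}.
\]

\begin{algorithm}[H]
\caption{Exact truncated gradient descent by search}\label{alg:exact}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE List $H_t(\gamma/G)$ by Fact~\ref{fact:search}. Read $x^{(t)}_j$ for all $j\in S_t=H_t(\gamma/G)\cup\supp w^{(t)}$.
\STATE Predict $\tilde y^{(t)}=\sum_{j\in S_t}w^{(t)}_jx^{(t)}_j$. Receive $y^{(t)}$ and store $s^{(t)}$.
\STATE Apply~\eqref{eq:update} to the coordinates in $S_t$, and report $\tilde q^{(t+1)}=P_t(w^{(t+1)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exact}
If $\gamma>0$, Algorithm~\ref{alg:exact} computes all inner products, weights and penalties exactly, using $O(T^{3/2}\sqrt d/\gamma)$ queries. If $\gamma=\Omega(1)$, it takes time $\tilde O(T^{3/2}\sqrt d)$.
\end{lemma}

Search alone thus meets the query bound of~\cite{LQRW24} whenever $\gamma\ge1/T$. The second algorithm has no restriction on the parameters. It obtains every weight it needs by a replay.

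\begin{algorithm}[H]
\caption{Truncated gradient descent for arbitrary parameters}\label{alg:general}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE List $H=H_t(C/\sqrt T)$ by Fact~\ref{fact:search}, and compute $\sum_{j\in H}w^{(t)}_jx^{(t)}_j$.
\STATE Estimate $\sum_{j\notin H}w^{(t)}_jx^{(t)}_j$ by Fact~\ref{fact:mean}, with $n=G/\epsilon$ and $\beta=\delta/(2T)$.
\STATE Predict the sum $\tilde y^{(t)}$ of these two numbers. Receive $y^{(t)}$ and store $s^{(t)}$.
\ENDFOR
\STATE Apply Lemma~\ref{lem:sums} to $Z_{tj}=|w^{(t+1)}_j|\,I(|w^{(t+1)}_j|\le\theta)$, with $R=GT/C$ and $\beta=\delta/2$. Report the estimated row sums as $\tilde q^{(2)},\dots,\tilde q^{(T+1)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:general}
The run of Algorithm~\ref{alg:general} is accurate with probability at least $1-\delta$. It uses $O(T^{5/2}\sqrt d\log(T/\delta))$ queries and takes time $\tilde O(T^{5/2}\sqrt d)$.
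\end{lemma}

The two lemmas are proved in Appendices~\ref{app:exact} and~\ref{app:general}, independently of each other.

\section{Convergence and Time Complexity Analysis}\label{sec:analysis}

\subsection{One regret bound for all losses}

The next lemma is deterministic, so the examples and labels may depend on the history. Its proof is in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:regret}
In an accurate run, every $u\in\mathbb R^d$ satisfies
\[
\Reg(u)\le\frac{C^2\norm u_2^2}{2\sqrt T}+g_{\max}\epsilon+\frac1T\sum_{t=1}^T\left(\frac{|s^{(t)}|^2}{2\sqrt T}+|s^{(t)}|\,\epsilon\right).
\]
\end{lemma}

\subsection{Logistic regression, the SVM and least squares}

Substituting the three slopes gives the main theorem; see Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $\theta>0$ and $g^{(1)},\dots,g^{(T)}\in[0,g_{\max}]$, and let Assumption~\ref{ass} hold. Algorithm~\ref{alg:general} uses $O(T^{5/2}\sqrt d\log(T/\delta))$ queries and time $\tilde O(T^{5/2}\sqrt d)$. With probability at least $1-\delta$, its run is accurate and the following hold for all $u\in\mathbb R^d$.
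\begin{enumerate}[(i)]
\item For logistic regression,
$\displaystyle \Reg(u)\le\frac{1+C^2(2+g_{\max}+\norm u_2^2)}{2\sqrt T}$.
\item For the SVM,
$\displaystyle \Reg(u)\le\frac{2+C^2(g_{\max}+\norm u_2^2)}{2\sqrt T}$.
\item For least squares, the average loss $\bar L=\frac1T\sum_t(\tilde y^{(t)}-y^{(t)})^2$ is at most $2D^2$, and
\[
\Reg(u)-\frac{2\bar L}{\sqrt T}\le\frac{C^2(CD+g_{\max}+\norm u_2^2)}{\sqrt T}.
\]
\end{enumerate}
If $\theta$ and $g^{(1)}=\dots=g^{(T)}$ are positive constants, Algorithm~\ref{alg:exact} attains the same regret bounds with certainty, using $O(T^{3/2}\sqrt d)$ queries and time $\tilde O(T^{3/2}\sqrt d)$. In this last statement the hidden constants also depend on $\theta$ and $g^{(1)}$.
\end{theorem}

\begin{remark}\label{rem:ls}
Parts (i) and (ii) are the bounds of~\cite[Theorems 5.1 and 5.2]{LQRW24}. Part (iii) weights the learner's loss by $1-2/\sqrt T=1-2C^2\eta$, exactly as the proof in~\cite[Appendix C.4]{LQRW24} does. Removing the weight adds at most $4D^2/\sqrt T$ to the bound.

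The statement of~\cite[Theorem 5.3]{LQRW24} has neither the weight nor an added term, and in that form it fails. Take $d=C=1$, $T=4$, $x^{(t)}=1$ and $y^{(t)}=(-1)^tY$. Fix the threshold, gravity and tolerances, and let $Y\to\infty$. Here $\eta=1/2$, so~\eqref{eq:update} gives $w^{(t+1)}=y^{(t)}+O(1)$. Up to $O(Y)$, the learner's losses are $Y^2,4Y^2,4Y^2,4Y^2$. The best fixed vector is $u=0$, which loses $Y^2$ per round. The regret is therefore $9Y^2/4+O(Y)$. But Assumption~\ref{ass} holds with $D=2Y+O(1)$, so the printed bound is $O(Y)$.
\end{remark}

\section{Discussion and Conclusion}

With constant truncation parameters, the quadratic speedup in $d$ is the speedup of unstructured search, and the learning itself can stay classical and exact. Mean estimation enters only when the threshold or the gravity vanishes quickly with $T$ or $d$. We do not know whether, in that regime, each penalty estimate can be reported in its own round within the same query bound. We also leave open the best exponent of $T$ in either regime.

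\begin{thebibliography}{LQRW24}
\addcontentsline{toc}{section}{References}

\bibitem[AGN24]{AGN24} J.~van Apeldoorn, S.~Gribling, and H.~Nieuwboer. Basic quantum subroutines: finding multiple marked elements and summing numbers. \emph{Quantum}, 8, 2024. arXiv:2302.10244.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[CdW21]{CdW21} Y.~Chen and R.~de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. arXiv:2110.13086, 2021.

\bibitem[CHJ22]{CHJ22} A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. In \emph{STOC}, 2022. arXiv:2111.09787.

\bibitem[dGdW02]{dGdW02} M.~de Graaf and R.~de Wolf. On quantum versions of the Yao principle. In \emph{STACS}, 2002.

\bibitem[DH96]{DH96} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

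\bibitem[DLP+25]{DLP25} J.~F. Doriguello, D.~Lim, C.~S. Pun, P.~Rebentrost, and T.~Vaidya. Quantum algorithms for the pathwise Lasso. \emph{Quantum}, 9:1674, 2025.

\bibitem[Gro96]{Gro96} L.~K. Grover. A fast quantum mechanical algorithm for database search. In \emph{STOC}, 1996.

\bibitem[Gro00]{Gro00} L.~K. Grover. Synthesis of quantum superpositions by quantum computation. \emph{Physical Review Letters}, 85:1334, 2000.

\bibitem[GRV17]{GRV17} G.~Garrigos, L.~Rosasco, and S.~Villa. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. arXiv:1712.00357, 2017.

\bibitem[Jor05]{Jor05} S.~P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters}, 95:050501, 2005.

\bibitem[KO23]{KO23} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{SODA}, 2023. arXiv:2208.07544.

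\bibitem[LCW19]{LCW19} T.~Li, S.~Chakrabarti, and X.~Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. In \emph{ICML}, 2019. arXiv:1904.02276.

\bibitem[LLZ09]{LLZ09} J.~Langford, L.~Li, and T.~Zhang. Sparse online learning via truncated gradient. \emph{Journal of Machine Learning Research}, 10:777--801, 2009.

\bibitem[LQRW24]{LQRW24} D.~Lim, Y.~Qiu, P.~Rebentrost, and Q.~Wang. Quantum algorithm for sparse online learning with truncated gradient descent. arXiv:2411.03925, 2024.

\bibitem[Tan25]{Tan25} L.~Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940, 2025.

\bibitem[Zin03]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:sums}}\label{app:sums}

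Rescale $Z$, $R$ and $\epsilon$ so that $\epsilon=4$. Let $\mu\in\mathbb R^m$ be the vector of row sums, so that $|\mu_r|\le R\sqrt d$. Let $N$ be the least power of two above $2(R\sqrt d+4)$. Identify $k\in\{0,\dots,N-1\}$ with the grid point $(2k+1-N)/(2N)\in[-\frac12,\frac12]$, and let $\xi$ range over $m$-tuples of grid points. Up to a global phase,
\[
\ket\Phi=N^{-m/2}\sum_\xi e^{2\pi i\,\xi\cdot\mu}\ket\xi
\]
is a product of $m$ states of the form in Fact~\ref{fact:phase}. Reading the outcomes in $[-N/2,N/2)$, one copy of $\ket\Phi$ gives each $\mu_r$ within $4$ with probability at least $5/6$.

To approximate $\ket\Phi$, note that $\xi\cdot\mu$ is the sum of the entries of $Z^\top\xi$. Each entry costs two oracle calls and $O(m)$ operations. On the uniform superposition over $\xi$, run Fact~\ref{fact:mean} on $Z^\top\xi$ with $n=\lceil30R\rceil$ and failure probability $10^{-3}$, deferring its measurements. Multiply by $e^{2\pi ia}$, where $a$ is the estimate, and undo the run. By unitarity, the squared distance of the result from $\ket\Phi\ket0$ is
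\[
\mathbb E_{\xi,a}\big|e^{2\pi ia}-e^{2\pi i\,\xi\cdot\mu}\big|^2
\le\frac4{1000}+\frac{4\pi^2}{n^2}\,\mathbb E_\xi\norm{Z^\top\xi}_2^2
\le\frac4{1000}+\frac{\pi^2}{900}<\frac1{36}.
\]
Here $\mathbb E_\xi\norm{Z^\top\xi}_2^2\le R^2/4$, because the coordinates of $\xi$ are independent, centered and bounded by $1/2$. The probability of any event thus changes by less than $1/6$, so each $\mu_r$ is still obtained within $4$ with probability at least $2/3$. Take coordinatewise medians over $O(\log(m/\beta))$ repetitions. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

Suppose that the list holds $w^{(t)}$ at the start of round $t$. The prediction is exact because $S_t\supseteq\supp w^{(t)}$, and so $|s^{(t)}|\le G$. If $j\notin S_t$, then $w^{(t)}_j=0$ and $|x^{(t)}_j|\le\gamma/G$. Hence
\[
|v_j|\le\eta\gamma\le\min\{\theta,\eta g^{(t)}\},
\]
and~\eqref{eq:update} gives $w^{(t+1)}_j=0$. Updating only $S_t$ is therefore correct.

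Each heavy set has at most $k=\lceil(CG/\gamma)^2\rceil$ elements, and $S_t$ lies in the union of the first $t$ of them. So $|S_t|\le\min\{d,kT\}\le\sqrt{dkT}$. A round uses $O(\sqrt{dk})+|S_t|$ queries, for a total of $O(T^{3/2}\sqrt{dk})=O(T^{3/2}\sqrt d/\gamma)$. If $k=O(1)$, the time exceeds this by only polylogarithmic factors. \qed

\subsection{Proof of Lemma~\ref{lem:general}}\label{app:general}

Truncation never increases the magnitude of a coordinate. So, if all predictions before round $t\le T+1$ were accurate, then
\begin{equation}\label{eq:norm}
\norm{w^{(t)}}_2\le T\eta GC=G\sqrt T/C .
\end{equation}

\emph{Predictions.} We have $|H|\le\min\{d,T\}\le\sqrt{dT}$. Listing $H$ takes $O(\sqrt{dT})$ queries and $\tilde O(T\sqrt{dT})$ gates, and the heavy sum takes $|H|$ replays. The light terms $z_j=w^{(t)}_jx^{(t)}_jI(|x^{(t)}_j|\le C/\sqrt T)$ satisfy $\norm z_2\le G$ by~\eqref{eq:norm}. Fact~\ref{fact:mean} therefore estimates their sum within $\epsilon$. Since $n=O(\sqrt T)$, this takes $O(\sqrt{dT}\log(T/\delta))$ replays per round.

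\emph{Penalties.} Row $t$ of $Z$ sums to $P_t(w^{(t+1)})$, and $\norm Z_F\le GT/C=R$ by~\eqref{eq:norm}. One replay gives a whole column of $Z$. Since $R/\epsilon=O(T^{3/2})$, Lemma~\ref{lem:sums} takes $O(T^{3/2}\sqrt d\log(T/\delta))$ replays.

Summing over the first estimate to fail, the run is inaccurate with probability at most $T\cdot\delta/(2T)+\delta/2=\delta$. There are $O(T^{3/2}\sqrt d\log(T/\delta))$ replays in all. Each costs $O(T)$ queries and comes with $\tilde O(T)$ gates. \qed

\section{Omitted Proofs in Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Fix $t$ and drop the superscript $(t)$. Write $w'=w^{(t+1)}$ and $v=w-\eta sx$. For every $j$,
\[
(v_j-w'_j)(w'_j-u_j)\ge\eta g\,\big(|w'_j|-|u_j|\big)\,I(|w'_j|\le\theta).
\]
Indeed, both sides vanish if $|v_j|>\theta$. Otherwise the indicator is $1$, $(v_j-w'_j)w'_j=\eta g|w'_j|$, and $|v_j-w'_j|\le\eta g$. Sum over $j$ and use $\norm{v-u}_2^2\ge\norm{w'-u}_2^2+2(v-w')\cdot(w'-u)$ to get
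\[
\norm{w'-u}_2^2+2\eta g\big(P_t(w')-P_t(u)\big)\le\norm{v-u}_2^2\le\norm{w-u}_2^2-2\eta s\,(w-u)\cdot x+\eta^2C^2s^2 .
\]
Since $s$ is a subgradient of $h_t$ at $\tilde y$,
\[
h_t(\tilde y)-h_t(u\cdot x)\le s\,(\tilde y-u\cdot x)\le s\,(w-u)\cdot x+|s|\,\epsilon .
\]
By the last two displays and $\tilde q^{(t+1)}\le P_t(w')+\epsilon$, the $t$-th summand of~\eqref{eq:regret} is at most
\[
\frac{\norm{w-u}_2^2-\norm{w'-u}_2^2}{2\eta}+g_{\max}\epsilon+\frac{\eta C^2s^2}2+|s|\,\epsilon .
\]
Average over $t$. The first term telescopes to at most $\norm u_2^2/(2\eta T)$, and $\eta=1/(C^2\sqrt T)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Accuracy and costs are given by Lemmas~\ref{lem:exact} and~\ref{lem:general}. For constant parameters we have $\gamma=\Omega(1)$, because $\theta/\eta\ge\theta C^2$. It remains to apply Lemma~\ref{lem:regret}, using $\epsilon\le\min\{1,C^2\}/(4\sqrt T)$.

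For logistic regression and the SVM, $|s^{(t)}|\le1$. Hence
\[
\Reg(u)\le\frac{1+\min\{1,C^2\}+C^2(g_{\max}+\norm u_2^2)}{2\sqrt T},
\]
which implies both (i) and (ii).

For least squares, $\bar L\le(D+\epsilon)^2\le2D^2$, and the average of $|s^{(t)}|^2/(2\sqrt T)$ equals $2\bar L/\sqrt T$. By~\eqref{eq:par}, $|s^{(t)}|\,\epsilon\le G\epsilon\le C^3D/\sqrt T$ and $g_{\max}\epsilon\le C^2g_{\max}/\sqrt T$. This gives (iii). \qed

\end{document}
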